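# A Short Proof of the CryoGAN Recovery Guarantee, and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

The recovery guarantee of CryoGAN says that the distribution of cryo-EM images determines a nonnegative, compactly supported volume up to rotation and reflection. We give a one-page proof for voxel volumes with a separable basis function, under any pose density. Noise, contrast transfer and shifts are divided out of the moments of the images, and the volume is then identified from the corners of its shadows. A longer argument covers all volumes when the pose density has full support, and all volumes without a mirror plane under any pose density. The converse holds for uniform poses. Some restriction is unavoidable, because the guarantee is false as printed: two noncongruent pairs of radial blobs can have the same image distribution under a bounded pose density. We assume independent imaging variables, noise with a nonvanishing characteristic function, and a contrast transfer function (CTF) that transmits some frequency. Images are functions on the plane, as in the original proof. For voxel volumes they may also be arrays on a sufficiently fine and wide dyadic pixel grid.

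Single-particle cryo-EM records noisy projections of a molecule in unknown poses. CryoGAN, introduced by Gupta, McCann, Donati and Unser [1], looks for a volume whose simulated images are distributed like the recorded ones. Its justification is Theorem 1 of [1], according to which two volumes have the same image distribution exactly when they differ by a rotation or a reflection.

The proof in [1] goes through a stronger claim, that noncongruent volumes have mutually singular noiseless image distributions. It takes this claim from Panaretos [2] and extends it to the CTF using couplings, refining partitions, Lusin's theorem and a study of the zeros of the CTF. The shifts are not treated.

The proof below needs none of these tools. It keeps the noise deconvolution of [1] and replaces everything after it. This replacement is also necessary, since the stronger claim is false.

## RESULTS

### The Recovery Guarantee

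Call $f$ and $g$ *congruent* if $f=g\circ R$ for some $R\in O(3)$. Theorem 1 in the *Supplementary Materials* shows, under the assumptions above, that equal image distributions imply congruence in each of three cases:

- **(a)** both volumes are expanded in a separable voxel basis, such as cubes, trilinear elements or tensor-product B-splines;
- **(b)** one of them has no mirror plane through the origin;
- **(c)** the pose distribution has full support.

For uniform poses, this gives the equivalence stated in [1] for all volumes.

Case (a) is the discrete-volume setting of [1] with a separable basis. Its whole proof is Lemmas 2 and 3. The first divides out the CTF and the shifts. The second observes that the shadow of a voxel volume is a polygon whose corners determine the pose up to finitely many choices. Cases (b) and (c) use the same first lemma and a differential argument in place of the second.

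### Limits of the Guarantee

The statement in [1] allows any compactly supported basis function and any bounded pose density. In that generality it cannot be proved. Example 8 shows that both implications fail. The same example refutes Theorems 2 and 4 of [1] and Theorem 3.1 of [2].

The statement in [1] also concerns pixel arrays, whereas its proof treats images as functions on the plane. Corollary 7 supplies this passage for sufficiently fine and wide dyadic grids. We claim nothing for a prescribed number of pixels.

## DISCUSSION

The corrected guarantee covers the uniform pose model used in the experiments of [1]. By case (b), it also covers every chiral molecule under any pose density shared by the data and the simulator. The shift distribution is arbitrary, and different CTFs may have common zeros.

### Directions for Future Work

The pixel grid in Corollary 7 comes from Hilbert's basis theorem and is not explicit. It would be useful to bound its size, and to prove a stability estimate for nearly equal distributions.

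## ONLINE METHODS

### Image Formation Model

Let $E=\mathbb R^2\times\{0\}$, and let $\Pi$ be the orthogonal projection onto $E$. The projection of a volume $f$ in the pose $A\in SO(3)$ is
$$P_Af(r)=\int_{\mathbb R} f\big(A(r+ze_3)\big)\,dz,\qquad r\in E .$$
Thus a point $x$ is imaged at $\Pi A^{\mathsf T}x$, and $\widehat{P_Af}(\omega)=\hat f(A\omega)$ for $\omega\in E$. The measurement is $y=y_0+\mathbf n$, where
$$\hat y_0(\omega)=\hat C_{\mathbf c}(\omega)\,e^{-i\mathbf t\cdot\omega}\,\hat f(A\omega).\tag{1}$$

As in Algorithm 2 of [1], the pose $A$, the shift $\mathbf t$, the CTF parameter $\mathbf c$ and the noise $\mathbf n$ are independent, and their laws do not depend on $f$. As in Equations (16)–(21) of [1], the functions $\hat C_{\mathbf c}$ are real, even, jointly measurable and uniformly bounded. We write $p(\cdot|f)$ for the joint law of the variables $\langle y,\chi\rangle$, for real $\chi\in L^2(E)$. White noise is allowed.

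Following Equation (26) of [1], a *voxel volume* is a finite sum
$$f=\sum_{k\in\mathbb Z^3}\mu_k\,\beta(\cdot-sk),\tag{2}$$
where $s>0$ and $\beta$ is bounded and compactly supported. The basis is *separable* if $\beta(x)=\beta_1(x_1)\beta_2(x_2)\beta_3(x_3)$.

### Related Works

**Moments.** Moments of the image distribution were introduced by Kam [3], and moments of individual projections were used by Goncharov [4]. Lamberg [5] proves that unknown orientations can be recovered for generic objects. Balanov et al. [6] show that three moments determine a generic volume in a spherical-shell model. Apart from [1, 2], we know of no earlier argument intended for all volumes.

**Shadows.** Matching the vertices of shadows of polytopes appears in [7, 8]. The use of orthonormality to remove a linear ambiguity is familiar from structure from motion [9]. Lemma 3 combines these two ideas.

**Infinitesimal common lines.** Differentiating projections with respect to the pose is the method of [10, 11], where it recovers the motion of a generic rotating object. Proposition 4 applies this idea to a correspondence between the poses of two objects.

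## SUPPLEMENTARY MATERIALS

### Theoretical Recovery Guarantee

**Theorem 1.** *In the model (1), assume that*

1. *$\mathbb E\,e^{i\langle \mathbf n,\chi\rangle}\ne0$ for every real $\chi\in L^2(E)$;*
2. *there is a frequency $\omega_0$ at which every $\hat C_{\mathbf c}$ is continuous and $\mathrm{Prob}(\hat C_{\mathbf c}(\omega_0)\neq0)>0$;*
3. *$f$ and $g$ are nonnegative, bounded and compactly supported;*
4. *$A$ has a density with respect to Haar measure.*

*Let $S$ be the closed support of the law of $A$. Then $p(\cdot|f)=p(\cdot|g)$ implies that $f$ and $g$ are congruent, provided that at least one of the following holds:*

*(a) $f$ and $g$ are voxel volumes with a separable basis;*

*(b) $f$ is not symmetric about any plane through the origin;*

*(c) $S=SO(3)$.*

*If $A$ is uniform, then $p(\cdot|f)=p(\cdot|g)$ if and only if $f$ and $g$ are congruent.*

*Proof.* These four assumptions ask no more than those of [1]. In particular, the second assumption of [1] allows at most one $\mathbf c$ to vanish at a given frequency. Since $\mathbf c$ has a density there, our Assumption 2 follows at any frequency inside the aperture.

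Say that a pair of poses $(A,B)$ *matches* if $P_Af=P_Bg$. The proof has two steps.

1. By Lemma 2, $f$ and $g$ have the same set of projections over $S$. By Assumption 4, $S$ has positive Haar measure.
2. Congruence follows from Lemma 3 in case (a), from Proposition 4 in case (b), and from Propositions 4 and 6 in case (c).

For the converse, let $f=g\circ R$ and $J=\operatorname{diag}(1,1,\det R)$. Then $P_Af=P_{RAJ}\,g$, and $A\mapsto RAJ$ preserves Haar measure on $SO(3)$. ∎

#### Removal of Noise, CTF and Shifts

**Lemma 2.** *Under Assumptions 1–3, if $p(\cdot|f)=p(\cdot|g)$, then $\{P_Af:A\in S\}=\{P_Ag:A\in S\}$.*

*Proof.* We have $\mathbb E e^{i\langle y,\chi\rangle}=\mathbb E e^{i\langle y_0,\chi\rangle}\,\mathbb E e^{i\langle \mathbf n,\chi\rangle}$. By Assumption 1, the law of $y_0$ is therefore the same for $f$ and $g$. Since $y_0$ is bounded in $L^2$, so are the mixed moments $\mathbb E\prod_{j=1}^k\langle y_0,\chi_j\rangle$. Tensor products span a dense subspace of $L^2(E^k)$, so the function
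$$\mathbb E\prod_{j=1}^k\hat y_0(\omega_j)=\underbrace{\mathbb E\prod_{j=1}^k\hat C_{\mathbf c}(\omega_j)e^{-i\mathbf t\cdot\omega_j}}_{\Gamma_k}\;\cdot\;\underbrace{\mathbb E\prod_{j=1}^k\hat f(A\omega_j)}_{m_k^f}\tag{3}$$
is almost everywhere the same for both volumes.

Let $k$ be even. At the point $(\omega_0,-\omega_0,\dots,\omega_0,-\omega_0)$, the factor $\Gamma_k$ is continuous and equals $\mathbb E\,\hat C_{\mathbf c}(\omega_0)^k>0$. Hence $m_k^f=m_k^g$ near that point. Both functions are entire, by compact support, so they agree everywhere.

Taking $k=2$ at the origin gives $\hat f(0)=\hat g(0)$, by nonnegativity. If this mass is zero, then $f=g=0$. Otherwise, the identity $m_{k+1}^f(\omega_1,\dots,\omega_k,0)=\hat f(0)\,m_k^f(\omega_1,\dots,\omega_k)$ extends the equality to odd $k$.

The projections of $f$ and $g$ form a compact subset of $L^1(E)$. On it, the functionals $\phi\mapsto\hat\phi(\omega)$ are continuous, separate points and are closed under conjugation. By Stone–Weierstrass, $P_Af$ and $P_Ag$ have the same law. The two sets in the statement are the supports of these laws. ∎

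#### Voxel Volumes

We use the following fact.

**(F1)** An entire function that vanishes on infinitely many planes through the origin of $\mathbb R^3$ is zero. Indeed, each of its homogeneous parts is divisible by infinitely many nonproportional linear forms.

**Lemma 3.** *Let $f,g$ be nonnegative voxel volumes with a separable basis. If the poses $A$ that match some $B$ form a set of positive Haar measure, then $f$ and $g$ are congruent.*

*Proof.* Matching volumes have equal mass, so we may assume $f,g\neq0$. Let $K_f,K_g$ be the convex hulls of their supports. The theorem of supports [12, Theorem 4.3.3] states that convex hulls of supports add under convolution of compactly supported distributions. (For nonnegative $\mu_k$ and $\beta$, this is immediate.) By (2), each of $K_f,K_g$ is thus the Minkowski sum of a polytope and a box with edges along $e_1,e_2,e_3$. By nonnegativity, a matching pair has equal shadows:
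$$\Pi A^{\mathsf T}K_f=\Pi B^{\mathsf T}K_g .$$

Discard the null set of poses whose viewing direction $\nu=Ae_3$ is parallel to a facet of $K_f$. Fix $i\in\{1,2,3\}$, and consider the face of $K_f$ with outer normal $\nu\times e_i\ne0$. It contains a segment parallel to $e_i$, because of the box. It is not a facet, because it is parallel to $\nu$. So it is an edge parallel to $e_i$, and it projects onto an edge of the shadow.

The endpoints of that edge of the shadow are also images of vertices of $K_g$. Therefore
$$\Pi A^{\mathsf T}e_i=\Pi B^{\mathsf T}m_i,$$
where $m_i$ is a difference of two vertices of $K_g$, divided by the length of an edge of $K_f$. If $N$ is the matrix with rows $m_1,m_2,m_3$, this reads
$$A\omega=NB\omega\qquad(\omega\in E).$$

Only finitely many matrices $N$ can arise, so one of them serves for infinitely many planes $AE$. Its range contains these planes, so it has an inverse $R$. For $x=A\omega$ in any of them, $Rx=B\omega$, whence
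$$|Rx|^2=|x|^2\qquad\text{and}\qquad \hat g(Rx)=\hat f(x).$$
By (F1), both identities hold everywhere. Thus $R\in O(3)$ and $f=g\circ R$. ∎

This completes case (a).

### Theoretical Recovery Guarantee for Arbitrary Volumes

#### Notations and Preliminaries

Volumes now only satisfy Assumption 3. Put $f_d(x)=\int(x\cdot r)^df(r)\,dr$, a real homogeneous polynomial of degree $d$. Since $\hat f=\sum_d(-i)^df_d/d!$, a pair $(A,B)$ matches exactly when
$$f_d(A\omega)=g_d(B\omega)\qquad(d\ge0,\ \omega\in E).\tag{4}$$

A *monomial* is a function $w(x)=(a\cdot x)^p(b\cdot x)^q$, where $a,b$ are nonparallel unit vectors and $p\ge q\ge0$ are coprime. The case $(p,q)=(1,0)$ is included. Call $f$ *exceptional* if there is a monomial $w$ such that, on the unit sphere, every $f_d$ is a polynomial in $w$. An exceptional volume is symmetric about the plane spanned by $a$ and $b$.

We use one more fact, a consequence of unique factorization.

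**(F2)** If polynomial vectors satisfy $W\times V=0$ and the components of $V$ are coprime, then $W$ is a polynomial multiple of $V$.

#### Nonexceptional Volumes

**Proposition 4.** *Let $f$ be nonexceptional. If the poses $A$ that match some $B$ form a set of positive Haar measure, then $f$ and $g$ are congruent.*

*Proof.* By (4) and Hilbert's basis theorem, the matching pairs form a real algebraic set. Such a set is a finite union of smooth manifolds [13]. By Sard's theorem, the map $(A,B)\mapsto A$ is a submersion at some point of one of them. So there is a smooth local choice $B=h(A)$ of matching poses.

Matching is preserved by $(A,B)\mapsto(AQ,BQ)$ for rotations $Q$ about $e_3$. Restrict $h$ to a small disc transverse to these orbits, and extend it by $h(AQ)=h(A)Q$ to a connected open set $U$.

Write $[\xi]x=\xi\times x$, and define the vector-valued one-form $\sigma$ by $A^{-1}dA=[\sigma]$. Then $h^*\sigma=T\sigma$ for a matrix $T=T(A)$ with $Te_3=e_3$. Differentiating (4) in $A$ gives
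$$v_d=T^{\mathsf T}v_d',\qquad\text{where}\quad v_d=\omega\times A^{\mathsf T}\nabla f_d(A\omega),\quad v_d'=\omega\times B^{\mathsf T}\nabla g_d(B\omega).$$
Both vectors are orthogonal to $\omega$. Hence $v_d'$ is orthogonal to $\omega$ and to $T\omega$.

Suppose that $\omega\times T\omega$ is not identically zero on $E$ for some $A$, and thus for an open set of $A$. Where it is nonzero, $v'_d$ is a multiple of it, so $v_d$ is a multiple of the quadratic field $T^{\mathsf T}(\omega\times T\omega)$. If that field vanishes identically, then so does every $v_d$, and any nonzero quadratic field can replace it. Lemma 5 below then shows that $f$ is exceptional, a contradiction.

Thus every $\omega\in E$ is an eigenvector of $T$, and $T=\operatorname{diag}(\lambda,\lambda,1)$ on $U$. Pulling back the identity $d\sigma_3=-\sigma_1\wedge\sigma_2$ by $h$ gives $\lambda^2=1$. So $\lambda$ is constant.

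With $J=\operatorname{diag}(1,1,\lambda)$, we have $[T\xi]J=J[\xi]$. Hence $R=h(A)JA^{-1}$ has zero derivative and is a constant element of $O(3)$. Since $RA\omega=h(A)\omega$ on $E$, we get $\hat f=\hat g\circ R$ on infinitely many planes. Apply (F1). ∎

**Lemma 5.** *Put $V_d=x\times\nabla f_d$. Suppose that each plane $L$ in a nonempty open set of planes through the origin carries a nonzero homogeneous quadratic field $W:L\to\mathbb R^3$ with $V_d\times W=0$ on $L$ for all $d$. Then $f$ is exceptional.*

*Proof.* If all $V_d$ vanish, then every $f_d$ is constant on the sphere, and we are done. Otherwise, fix $V_{d_0}\ne0$ and divide it by the gcd of its components. The result is a homogeneous field $V$ with $x\cdot V=0$. The products $V_d\times V_{d_0}$ vanish on infinitely many planes, so $V_d\times V=0$ for all $d$.

*(Degree of $V$).* The field $V$ has finitely many zeros in $\mathbb{CP}^2$. Choose $L$ so that its complexification avoids them and $V_{d_0}|_L\neq0$. On $L$, the components of $V$ are coprime and $W\times V=0$. By (F2), $\deg V\le2$.

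*(Form of $V$).* Write $f_{d_0}=|x|^{2m}P$ with $P$ not divisible by $|x|^2$. Then $\deg P\ge1$ and $V\times(x\times\nabla P)=0$. Sylvester's theorem [14, Theorem 1] states that a real ternary form is a product of real linear forms plus a multiple of $|x|^2$. So
$$P\equiv\kappa\prod_{j=1}^k\ell_j^{p_j}\pmod{|x|^2},\qquad \ell_j=a_j\cdot x,$$
with $\kappa\ne0$, $p_j\ge1$, and pairwise nonparallel real unit vectors $a_j$. On the complex cone $\mathcal C=\{x\cdot x=0\}$,
$$x\times\nabla P=\kappa\prod_j\ell_j^{p_j-1}\,Z,\qquad Z=x\times Y,\qquad Y=\sum_jp_ja_j\prod_{i\ne j}\ell_i .$$

The field $Z$ has no zero on $\mathcal C\setminus\{0\}$. At such a zero, $Y$ would be a multiple of $x$, so $0=x\cdot Y=(\sum p_j)\prod\ell_j$. Exactly one $\ell_j$ would vanish, since no complex multiple of a nonzero real vector lies in $\mathcal C\setminus\{0\}$. Then $Y$ would be a nonzero multiple of $a_j$, which is impossible for the same reason.

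Parametrize $\mathcal C$ by $x=(s^2-t^2,\ i(s^2+t^2),\ 2st)$. The components of $Z$ become coprime binary forms of degree $2k$, and $V$ remains nonzero. By (F2), $V=\rho Z$ on $\mathcal C$ for a binary form $\rho$ of degree $2(\deg V-k)$. In particular, $k\le2$.

Since $s^2,st,t^2$ are linear in $x$, we may regard $\rho$ as a form in $x$. The field $V-\rho Z$ has degree at most two and vanishes on $\mathcal C$, so it is $x\cdot x$ times a constant vector. It is orthogonal to $x$, so it is zero. Thus every $V_d$ is parallel to $Z$.

*(Conclusion).* If $k=2$, order the exponents and put $(p,q)=(p_1,p_2)/\gcd(p_1,p_2)$. If $k=1$, put $(p,q)=(1,0)$ and take any unit vector $a_2$ not parallel to $a_1$. For $w=\ell_1^p\ell_2^q$, the field $x\times\nabla w$ is parallel to $Z$. So $f_d$ and $w$ have parallel gradients on the sphere.

Let $\ell_3$ be the coordinate along $a_1\times a_2$. On the sphere, $\ell_3^2$ is a polynomial in $\ell_1,\ell_2$, so $f_d=F+\ell_3G$ with $F,G\in\mathbb R[\ell_1,\ell_2]$. Use $(\ell_1,\ell_2)$ as coordinates on each of the two open hemispheres. The operator $D=q\ell_1\partial_1-p\ell_2\partial_2$ kills $w$, and hence kills $f_d$. Adding and subtracting over the two hemispheres shows that $D$ kills $F$ and $\ell_3G$, and thus $\ell_3^2G^2$.

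Since $D(\ell_1^i\ell_2^j)=(qi-pj)\ell_1^i\ell_2^j$, the polynomials killed by $D$ are the polynomials in $w$. Finally, $\ell_3^2G^2$ vanishes on the equator $\ell_3=0$, where $w$ is not constant. So it is zero, and $f_d=F\in\mathbb R[w]$ on the sphere. ∎

This completes case (b). In case (c), Proposition 4 applies with $f$ and $g$ in either order, so only one situation remains.

#### Exceptional Volumes

**Proposition 6.** *Two exceptional volumes with the same set of projections over $SO(3)$ are congruent.*

*Proof.* On the sphere, write $f_j=H_j(w)$ and $g_j=H'_j(w')$. Primes denote the data of $g$. Put $e=p+q$. The trace of $w$ on the unit circle of the plane $AE$ has the form
$$u(\theta)=t\cos^p(\theta-\alpha_1)\cos^q(\theta-\alpha_2),\qquad t=|\Pi A^{\mathsf T}a|^p\,|\Pi A^{\mathsf T}b|^q,$$
and $t$ takes every value in $[0,1]$. Denote traces of $w'$ by $v$. Matching means that $H_j(u)=H_j'(v)$ for all $j$, and every trace of either monomial has a match.

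If all $H_j$ are constant, then $f=g$. Otherwise, fix $d$ with $n=\deg H_d\ge1$. Then also $n'=\deg H'_d\ge1$.

*(Reduction to $H_j=H'_j$).* The highest frequency that occurs in the functions $H_d(u)$ is $ne$. Its coefficient has modulus $\kappa t^n$, where $\kappa>0$ does not depend on the pose. Comparing highest frequencies, and then the largest such moduli, gives $ne=n'e'$ and $\kappa=\kappa'$. So $t^n=t'^{\,n'}$ for every matching pair. Taking $t=0$ gives $H_d(0)=H'_d(0)$.

Assume $q\ge q'$, by symmetry. Take a matching pair with $t>0$ small, and with $\alpha_1\not\equiv\alpha_2\pmod\pi$ if $q>0$. Planes nearly orthogonal to $a$ provide such pairs. Both $u$ and $v$ are then uniformly small. So the zeros of $H_d(u)-H_d(0)$ are those of $u$, with multiplicities multiplied by the order $m$ of $H_d-H_d(0)$ at $0$. The same holds for $v$, with an order $m'$.

It follows that $(mp,mq)=(m'p',m'q')$. By coprimality, $m=m'$ and $(p,q)=(p',q')$. Hence $n=n'$, and $t=t'$ for all matching pairs. For the chosen pair, $u$ and $v$ have the same zeros with the same multiplicities, so $v=\pm u$. Therefore $H'_j(\pm s)=H_j(s)$ for all $j$.

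One of $p,q$ is odd, so $-w'$ is also a monomial. We may thus assume that $H'_j=H_j$ for all $j$. If $q=0$, then $w$ and $w'$ are congruent and we are done. From now on, $q>0$.

*(Matching traces).* Choose $c$ so that $H_d(s+c/2)$ has no term in $s^{n-1}$. We claim that, for every matching pair with $t>0$,
$$v\ \text{is a translate of}\ u,\qquad\text{or}\qquad v=c-u.\tag{5}$$

Put $u_0=u-c/2$ and $v_0=v-c/2$. Since $H_d(u)=H_d(v)$, the function
$$v_0^n-u_0^n=\prod_{\varepsilon^n=1}(v_0-\varepsilon u_0)$$
has no frequency above $(n-2)e$. Frequency $e$ cancels in at most one factor, and highest frequencies add in a product. So some factor $v_0-\varepsilon u_0$ has no frequency above $-e$.

If $\varepsilon=\pm1$, this factor is real and therefore zero, which gives (5). Otherwise, for $|j|<e$, the Fourier coefficients satisfy $\hat v_0(j)=\varepsilon\hat u_0(j)$ and, by conjugation, $\hat v_0(j)=\bar\varepsilon\hat u_0(j)$. They therefore vanish. Then $u_0$ and $v_0$ are sinusoids of equal frequency and amplitude, so they are translates. This proves (5).

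*(Conclusion).* The value $t=1$ occurs only on the plane spanned by $a$ and $b$. The trace on that plane determines $w$, which is homogeneous and constant along $a\times b$. Apply (5) to a matching pair with $t=t'=1$.

- If $v$ is a translate of $u$, then $w$ and $w'$ are congruent, and so are $f$ and $g$.
- If $v=-u$, then every $H_j$ is even and $w$ is congruent to $-w'$. Again $f$ and $g$ are congruent.

There remains $v=c-u$ with $c\ne0$. Then $e$ is even, since traces of odd degree have mean zero. So $p$ and $q$ are odd. Replacing $w,w',H_j(s)$ by $-w,-w',H_j(-s)$ if necessary, assume $c>0$.

The minimum of $w$ on the sphere is negative, and is attained at a point in the span of $a$ and $b$. The great circle through this point and $a\times b$ carries the trace $u=(\min w)\cos^e\theta\le0$. Every trace of $w'$ has a zero, so none equals $c-u$. By (5), a translate of $u$ is a trace of $w'$. Hence $\min w'\le\min w$, and equality holds by symmetry.

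If $\gamma\in(0,\pi)$ is the angle between $a$ and $b$, then
$$-\min w=\max\{\sin^p\phi\,\sin^q\psi:\ \phi,\psi\ge0,\ \phi+\psi=\gamma\}.$$
This is strictly increasing in $\gamma$: cap a maximizing pair at $\pi/2$, then enlarge it within $[0,\pi/2]^2$. So $\gamma=\gamma'$. Thus $w$ and $w'$ are congruent, and so are $f$ and $g$. ∎

### Finitely Many Pixels

At level $k$, tile $[-2^k,2^k]^2$ with squares of side $2^{-k}$. Record the integrals of $y_0$ over these squares, plus an independent noise vector whose characteristic function has no zero.

**Corollary 7.** *Fix $\beta$, $s$, a finite set of voxels, and laws of $A,\mathbf t,\mathbf c$ satisfying Assumptions 2 and 4. There is a $k_0$ such that, for nonnegative volumes (2) on these voxels, Theorem 1 holds for the pixel arrays of every level $k\ge k_0$.*

*Proof.* Each mixed moment of noiseless pixels is a polynomial $M(\mu)$ in the coefficients of (2). Let $I_k\subset\mathbb R[\mu,\mu']$ be the ideal generated by the differences $M(\mu)-M(\mu')$ at level $k$. Each pixel is a sum of pixels of the next level, so these ideals increase. By Hilbert's basis theorem, they stabilize at some $k_0$.

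Suppose that the distributions agree at a level $k\ge k_0$. After the noise is divided out, the noiseless moments agree at that level, and hence at all levels. Dyadic step functions are dense in $L^2(E)$, so all mixed moments of $y_0$ agree. The proof of Lemma 2 uses nothing more. The converse is unchanged. ∎

### Counterexample to the Unrestricted Statement

**Example 8.** Let $\beta\ge0$ be continuous and radial, with $\beta(0)=1$ and support in the ball of radius $1/2$. On the unit grid, take
$$f=\beta(\cdot-e_1)+\beta(\cdot+e_1),\qquad g=\beta(\cdot-2e_2)+\beta(\cdot+2e_2).$$
Each voxel array has two nonzero entries. The supports have different diameters, so no rigid motion relates the two volumes.

Let $\xi,\eta$ be independent and uniform on $[0.85,0.95]$. Choose the viewing direction
$$Ae_3=\Big(\sqrt{1-\xi},\ \sqrt{1-\eta/4},\ \sqrt{\xi+\eta/4-1}\Big),$$
and an independent uniform in-plane angle. This parametrization of the direction is a diffeomorphism near the closed square, so $A$ has a bounded density.

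The projection $P_Af$ consists of two copies of one fixed radial blob, centered at $\pm\Pi A^{\mathsf T}e_1$. The projection $P_Ag$ consists of the same blobs, centered at $\pm2\Pi A^{\mathsf T}e_2$. These two planar vectors have rotation-invariant laws, and their squared lengths are $\xi$ and $\eta$. So they have the same law.

Therefore $p(\cdot|f)=p(\cdot|g)$, for all laws of the noise, the shifts and the CTF, and on every pixel grid. The forward implication of [1, Theorem 1] fails.

The reverse implication fails too. Rotate $f$ so that its blobs sit at $\pm e_2$. The squared length becomes $\eta/4<1/4$, so the set of projections over $S$ changes. Under Assumptions 1 and 2, Lemma 2 shows that the image distribution changes. By the proof of Corollary 7, it also changes on all pixel grids of sufficiently high level.

Finally, the common law of $P_Af$ and $P_Ag$ is absolutely continuous with respect to each of their laws under *uniform* poses. Those two laws are therefore not mutually singular, with or without a CTF. After normalizing the mass, this contradicts [2, Theorem 3.1] and [1, Theorems 2 and 4]. The argument in [2] passes a strict inequality to a limit through the monotonicity asserted in its Equation (3.4), which need not hold. Proposition 4 restores mutual singularity of the projection laws whenever one of two noncongruent volumes is nonexceptional and the pose has a density.
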